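# Viscosity Iteration with Fractional Memory for η-Monotone Variational-like Inclusions: Dimension-Free Rates without Convexity of the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inclusion $0\in Fz+Mz$ in a Hilbert space, where $F$ is Lipschitz, $M$ has an everywhere defined resolvent, and $F+M$ is $\eta$-monotone. The kernel need only satisfy $\langle\eta(x,y),x-y\rangle\ge\delta\|x-y\|^2$ and $\|\eta(x,y)\|\le\tau\|x-y\|$. Put $\gamma=\arcsin(\delta/\tau)$. If a solution exists, a viscosity iteration with fractional memory, tuned to the number $N$ of steps, reaches a residual $O(N^{-b})$ for any given $b<\frac2\pi\arccos\sqrt{\cos\gamma}$. The bound is independent of the dimension, and the iteration never evaluates the kernel. In infinite dimension, no deterministic method using the operator, a fixed resolvent and the kernel has a worst-case exponent above $2\gamma/\pi$. The two exponents differ by a factor of at most $\sqrt2$, and for affine operators the iteration attains every exponent below $2\gamma/\pi$. When $\tau/\delta<\sqrt2$, we also prove that a bounded sequence of approximate solutions forces a solution to exist. Given a bound for that sequence, we construct a strongly convergent method.

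**Keywords:** variational-like inequality; $\eta$-monotone operator; viscosity method; pseudo-contraction; fractional difference; convergence rate

**MSC:** 47H05; 47J20; 47J25; 65J15

## 1. Introduction

Let $H$ be a real Hilbert space. By a *kernel* we mean a mapping $\eta:H\times H\to H$ such that, for some $0<\delta\le\tau$,

$$\langle\eta(x,y),x-y\rangle\ge\delta\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\|,\qquad\forall x,y\in H. \tag{1}$$

We write $\kappa=\tau/\delta$ and $\gamma=\arcsin(1/\kappa)\in(0,\pi/2]$. An operator $A:H\to2^H$ is *$\eta$-monotone* if $\langle v-v',\eta(x,x')\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$.

This paper concerns the variational-like inclusion: find $z\in H$ such that

$$0\in Az:=Fz+Mz, \tag{2}$$

where $F:H\to H$ is Lipschitz, $M$ is set-valued, and $A$ is $\eta$-monotone.

If $M$ is the $\eta$-subdifferential of a function $\varphi$, then (2) becomes the mixed variational-like inequality

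$$\langle Fz,\eta(y,z)\rangle+\varphi(y)-\varphi(z)\ge0,\qquad\forall y\in H. \tag{3}$$

If $\varphi$ is an indicator function, (3) is the problem of Parida et al. [2], and the further choice $\eta(x,y)=x-y$ gives the classical variational inequality. With this last kernel, $M=0$ and $F=I-S$, problem (2) asks for a fixed point of a Lipschitz pseudo-contraction $S$.

For the classical kernel, the resolvent $J_r=(I+rA)^{-1}$ is firmly nonexpansive. Halpern's method [3], which is Moudafi's viscosity method [4] with a constant anchor $u$, then takes the form

$$x_n=J_r\big(\alpha_nu+(1-\alpha_n)x_{n-1}\big). \tag{4}$$

With suitable weights it converges strongly whenever a solution exists, and its residual has the optimal order $1/N$ [5,6].

AlNemer, Farid and Ali [1] proposed a viscosity method for split variational-like inequalities and fixed points of strict pseudo-contractions. They work under convexity and relaxed monotonicity hypotheses, and they leave explicit rates for future research. Their analysis rests on firm nonexpansiveness of the resolvent. That property is equivalent to ordinary monotonicity of the underlying operator, so such arguments cannot reach problems that are not monotone.

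For a general kernel the resolvent is only $\kappa$-Lipschitz [7,8], and (4) can diverge for every $\kappa>1$ (Example 1). The convergence theorems known to us add strong monotonicity, further conditions on the resolvent, or structure on the kernel [7–10]. The difficulty is that $\eta$-monotonicity gives only

$$\langle v-v',x-x'\rangle\ge-\cos\gamma\,\|v-v'\|\,\|x-x'\|,\qquad v\in Ax,\ v'\in Ax'. \tag{5}$$

With $\cos\gamma$ replaced by $1$, this is the Cauchy–Schwarz inequality, and finding approximate fixed points of general Lipschitz maps has exponential cost in the dimension [11]. Results under cohypomonotonicity or a weak Minty condition [12–14] do not cover (5), as Example 1 shows.

We prove that any fixed improvement on the Cauchy–Schwarz inequality already gives polynomial, dimension-free complexity. Put

$$b_0=\frac2\pi\arccos\sqrt{\cos\gamma},\qquad b_1=\frac{2\gamma}{\pi}.$$

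Then $b_1/\sqrt2\le b_0\le b_1$. Assuming that the resolvent of $M$ is everywhere defined, we obtain the following results.

- If (2) is solvable, one evaluation of $F$ and one resolvent of $M$ per step give a residual $O(N^{-b})$ for any $b<b_0$. For affine $A$, any $b<b_1$ is attained (Theorem 1).
- In infinite dimension, no deterministic method has an exponent above $b_1$, even if it may also evaluate $\eta$ (Theorem 2).
- If $\kappa<\sqrt2$ and a ball containing arbitrarily good approximate solutions is known, then a solution exists. Correcting the anchor yields strong convergence to one (Theorem 3).

The iteration replaces $x_{n-1}$ in (4) by an average over the whole past. Its weights are tempered fractional-difference weights [15]. Matignon [16] observed that fractional dynamics can stabilize linear systems with unstable spectrum, and Clément and Nohel [17] studied memory equations for accretive operators. For linear problems, the link between spectral corners and rates is classical [18,19].

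Our proofs also use the multiplier idea of Zames and Falb [20], the continuation argument of Megretski and Rantzer [21], exponential weights as in [22], and a resisting oracle in the manner of Nemirovsky [23]. The constant $\sqrt2$ in Theorem 3 comes from the geometry behind Lifshitz's fixed point theorem [24]. The main new step is Lemma 2, which turns the nonlinear condition (5) into an inequality between fractional norms of different orders.

## 2. Preliminaries

We write $\operatorname{gph}A$ for the graph of $A$ and $J_\lambda=(I+\lambda A)^{-1}$. We call $A$ *affine* if its graph is an affine subspace of $H\times H$.

**Lemma 1.** *Let $A:H\to2^H$.*

(i) *If $A$ is $\eta$-monotone for a kernel satisfying (1), then (5) holds.*

(ii) *If (5) holds, then for all $\lambda>0$ and $(x,v),(x',v')\in\operatorname{gph}A$,*
$$\max\{\|x-x'\|,\lambda\|v-v'\|\}\le\kappa\|x-x'+\lambda(v-v')\|. \tag{6}$$
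*Conversely, (5) holds if all $J_\lambda$ are single-valued and $\kappa$-Lipschitz.*

(iii) *If (5) holds and $I+\lambda A$ is onto for one $\lambda>0$, then it is onto for every $\lambda>0$.*

(iv) *If $A:H\to H$ satisfies (5), then it is $\eta$-monotone for a kernel with $\tau=1$ and $\delta=\sin\gamma$. The value $\eta(x,y)$ depends only on $x-y$ and $Ax-Ay$.*

**Proof.** (i) Suppose both differences are nonzero. The vector $\eta(x,x')$ makes an angle of at most $\pi/2-\gamma$ with $x-x'$, and of at most $\pi/2$ with $v-v'$. So the two differences make an angle of at most $\pi-\gamma$.

(ii) Put $d=x-x'$ and $h=v-v'$. By (5),
$$\|d+\lambda h\|^2\ge\|d\|^2-2\lambda\cos\gamma\|d\|\|h\|+\lambda^2\|h\|^2\ge\sin^2\gamma\,\max\{\|d\|,\lambda\|h\|\}^2.$$
For the converse, suppose $\langle d,h\rangle<0$. Minimizing over $\lambda>0$ gives $\|d\|^2-\langle d,h\rangle^2/\|h\|^2\ge\sin^2\gamma\,\|d\|^2$, which is (5).

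(iii) Suppose $I+\mu A$ is onto. The inclusion $p\in x+\lambda Ax$ is equivalent to $x=J_\mu\big(\frac\mu\lambda p+(1-\frac\mu\lambda)x\big)$. The right side is a contraction in $x$ when $\kappa|1-\mu/\lambda|<1$. Finitely many such steps reach any $\lambda>0$.

(iv) Put $d=x-y$ and $h=Ax-Ay$. If $h=0$, set $\eta(x,y)=d$. Otherwise set
$$\xi=d+\cos\gamma\,\|d\|\frac h{\|h\|},\qquad \eta(x,y)=\|d\|\frac{\xi}{\|\xi\|}.$$
Since $\|\xi-d\|=\cos\gamma\,\|d\|$, the vector $\xi$ is nonzero and makes an angle of at most $\pi/2-\gamma$ with $d$. This gives (1), and (5) gives $\langle h,\xi\rangle\ge0$. $\square$

In view of Lemma 1(i), we work under the following hypothesis.

**Assumption 1.** The mapping $F:H\to H$ is $L$-Lipschitz, $M:H\to2^H$, and $A=F+M$ satisfies (5).

Fix $s\in[0,1)$. For $y\in\ell^2=\ell^2(\mathbb Z;H)$, let $\hat y(\omega)=\sum_ny_ne^{in\omega}$, with values in the complexification of $H$. For $a\in\mathbb R$, define

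$$\langle y,w\rangle_a=\frac1{2\pi}\int_{-\pi}^{\pi}|1-se^{i\omega}|^a\operatorname{Re}\langle\hat y(\omega),\hat w(\omega)\rangle\,d\omega,\qquad\|y\|_a^2=\langle y,y\rangle_a.$$

Thus $\|\cdot\|_0$ is the $\ell^2$ norm, and all these norms are equivalent.

Given $t\in(0,1)$ and points $(x^*,v^*)$ and $(x_n,v_n)$, $n\ge0$, of $\operatorname{gph}A$, define the *scaled sequences*

$$y_n=t^{-n}(x_n-x^*),\qquad w_n=t^{-n}(v_n-v^*),\qquad e_n=t^{-n}(Fx_n-Fx^*), \tag{7}$$

all extended by zero for $n<0$.

**Lemma 2.** *Let Assumption 1 hold, $0\le s\le t$ and $0<b<1$. If $y,w\in\ell^2$, then $\|e\|_{1+b}\le L\|y\|_{1+b}$ and*

$$-\langle y,w\rangle_1\le\frac{\cos\gamma}{\cos(\pi b/2)}\,\|y\|_{1+b}\,\|w\|_{1-b}. \tag{8}$$

*If $A$ is affine, the constant in (8) can be replaced by $\cos\gamma$.*

**Proof.** Put $\sigma(\zeta)=(1-s\zeta)(1-s/\zeta)$, which equals $|1-s\zeta|^2$ on the unit circle. For $\mu>0$, expand
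$$\frac{\mu}{\mu+\sigma(\zeta)}=\sum_{j\ge0}\frac{\mu s^j(\zeta+\zeta^{-1})^j}{(\mu+1+s^2)^{j+1}}=\sum_{k\in\mathbb Z}\beta_k\zeta^k.$$
The coefficients satisfy $\beta_k=\beta_{-k}\ge0$. Since $s\le t$, we have $\sigma(t)\ge0$. Hence the series converges at $\zeta=t$ as well as on the unit circle, and $\nu:=\sum_k\beta_kt^k\le1$.

Let $E_\mu$ be the bilinear form with Fourier multiplier $\sigma/(\mu+\sigma)$. Write $\bar y_n=t^ny_n$ and $\bar w_n=t^nw_n$. Then

$$\begin{aligned}E_\mu(y,w)&=\sum_n\langle y_n,w_n\rangle-\sum_{n,m}\beta_{n-m}\langle y_n,w_m\rangle\\&=(1-\nu)\sum_nt^{-2n}\langle\bar y_n,\bar w_n\rangle+\frac12\sum_{n,m}\beta_{n-m}t^{-n-m}\langle\bar y_n-\bar y_m,\bar w_n-\bar w_m\rangle.\end{aligned} \tag{9}$$

To verify the second equality, expand the last inner product and use $\sum_m\beta_{n-m}t^{n-m}=\nu$. All the sums converge absolutely.

The weights in the last line of (9) are nonnegative. Each pair $(\bar y_n,\bar w_n)$ or $(\bar y_n-\bar y_m,\bar w_n-\bar w_m)$ is a difference of two points of $\operatorname{gph}A$. Applying (5) term by term, and then the Cauchy–Schwarz inequality, gives

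$$-E_\mu(y,w)\le\cos\gamma\,E_\mu(y,y)^{1/2}E_\mu(w,w)^{1/2}. \tag{10}$$

In the same way, $E_\mu(e,e)\le L^2E_\mu(y,y)$.

For $0<a<2$, Euler's integral $\int_0^\infty\mu^{a/2-1}\frac{\sigma}{\mu+\sigma}\,d\mu=\frac{\pi\sigma^{a/2}}{\sin(\pi a/2)}$ yields

$$\int_0^\infty\mu^{a/2-1}E_\mu(\cdot,\cdot)\,d\mu=\frac{\pi}{\sin(\pi a/2)}\langle\cdot,\cdot\rangle_a. \tag{11}$$

Taking $a=1+b$ proves the bound for $e$. Next, integrate (10) against $\mu^{-1/2}d\mu$ and apply the Cauchy–Schwarz inequality:
$$-\pi\langle y,w\rangle_1\le\cos\gamma\Big(\int_0^\infty\mu^{\frac{1+b}2-1}E_\mu(y,y)\,d\mu\Big)^{1/2}\Big(\int_0^\infty\mu^{\frac{1-b}2-1}E_\mu(w,w)\,d\mu\Big)^{1/2}.$$
Since $\sin(\pi(1\pm b)/2)=\cos(\pi b/2)$, identity (11) gives (8).

If $A$ is affine, every $(y_n,w_n)$ belongs to the linear space $\operatorname{gph}A-(x^*,v^*)$. For almost every $\omega$, the real and imaginary parts of $(\hat y,\hat w)$ belong to its closure. Thus $-\operatorname{Re}\langle\hat y,\hat w\rangle\le\cos\gamma\|\hat y\|\|\hat w\|$, and the last assertion follows by integration. $\square$

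The next lemma is a form of Szegő's inequality at a corner [18]. We include a proof for the rational functions that we need. For $0<r\le\frac12$, put
$$\Sigma=\{m\in\mathbb C:|m|\le1,\ \operatorname{Re}m\ge-|m|\cos\gamma\},\qquad \mathcal R_n=\Big\{\frac{P(m)}{(1+rm)^n}:P\in\mathbb R[m],\ \deg P\le2n\Big\}.$$

**Lemma 3.** *For each $n\ge1$ there are finitely many points $m_i\in\Sigma$ and weights $\mu_i\ge0$ with sum $1$ such that*
$$\sum_i\mu_i\,|m_i(1-m_ih(m_i))|^2\ge\big(n^{-b_1}/100\big)^2,\qquad\forall h\in\mathcal R_n.$$

**Proof.** Put $q(m)=m(1-mh(m))$ and $Q=\max_\Sigma|q|$. The polynomial $(1+rm)^nq(m)$ has degree at most $2n+2$ and is bounded by $(3/2)^nQ$ on $[0,1]\subset\Sigma$.

By Bernstein's lemma [25], a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(|\xi|+\sqrt{|\xi|^2+1})^d$ at $\xi\in\mathbb C$. Taking $\xi=2m-1$ gives
$$|q(m)|\le5^{2n+2}\,2^nQ\le e^{8n}Q\qquad\text{for }|m|\le\tfrac12.$$

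Consider the sector $W=\{m:0<|m|<\frac12,\ |\arg(-m)|<\gamma\}$. Its straight sides lie in $\Sigma$. The map $\xi=(-2m)^{1/b_1}$ sends $W$ onto the right half of the unit disc. There, the semicircle has harmonic measure $\frac4\pi\operatorname{Re}\arctan\xi\le2|\xi|$. Since $\log|q|$ is subharmonic,
$$|q(m)|\le Q\exp\big(16n|2m|^{1/b_1}\big),\qquad m\in W.$$
The circle of radius $\frac12(16n)^{-b_1}$ about $0$ lies in $W\cup\Sigma$, so $|q|\le eQ$ on it. As $q'(0)=1$, Cauchy's estimate gives
$$Q\ge\frac{(16n)^{-b_1}}{2e}\ge\frac{n^{-b_1}}{100}.$$

Now choose $h_0$ minimizing $\max_\Sigma|q|^2$ over the finite-dimensional space $\mathcal R_n$. By the optimality condition for a maximum of smooth convex functions, some finite convex combination of the gradients of $h\mapsto|q(m)|^2$, taken at maximizing points $m_i$, vanishes at $h_0$. With these weights, $h_0$ minimizes $\sum_i\mu_i|q(m_i)|^2$. The minimum equals the value of $Q^2$ at $h_0$. $\square$

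## 3. Main Outcome

For $b,t\in(0,1)$, define the weights by

$$(1-t^2\zeta)^b=1-\sum_{j\ge1}c_j\zeta^j,\qquad\alpha_n=1-\sum_{j=1}^nc_j,\qquad\alpha=(1-t^2)^b. \tag{12}$$

Thus $c_1=bt^2$ and $c_{j+1}=\frac{j-b}{j+1}t^2c_j$. The $c_j$ are positive and $\sum_jc_jt^{-2j}=1$. Consequently,

$$0\le\alpha_n-\alpha=\sum_{j>n}c_j\le t^{2n+2}. \tag{13}$$

**Theorem 1.** *Let Assumption 1 hold and let $u\in H$. Generate $\{x_n\}$ and $\{v_n\}$ by*

$$\begin{cases}x_{-1}=u,\\ p_n=\alpha_nu+\sum_{j=1}^nc_jx_{n-j}-rFx_{n-1},\\ x_n=(I+rM)^{-1}p_n,\\ v_n=Fx_n+(p_n-x_n)/r,\qquad n\ge0,\end{cases} \tag{14}$$

*where the parameters satisfy the following conditions:*

(i) *$0<b<b_0$, and $\Delta=\cos\frac{\pi b}2-\cos\gamma/\cos\frac{\pi b}2$. If $A$ is affine, one may instead take $0<b<b_1$ and $\Delta=\cos\frac{\pi b}2-\cos\gamma$.*

(ii) *$r>0$, $rL\le\Delta/32$, and $I+rM$ is onto.*

(iii) *$\frac12\le t<1$.*

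*Then the iteration is well defined and $v_n\in Ax_n$. With $x^*=J_{r/\alpha}u$ and $v^*=\alpha(u-x^*)/r$,*

$$\max\{\|x_n-x^*\|,\ r\|v_n-v^*\|\}\le\frac{6\,t^n}{\Delta(1-t)^{3/2}}\|u-x^*\|,\qquad n\ge0. \tag{15}$$

*If (2) has a solution $z$ with $\|u-z\|\le R$, then for $N\ge20$ the choice $t=1-3\ln N/N$ gives*

$$\|v_N\|\le\frac{\kappa R}r\left[\Big(\frac{6\ln N}N\Big)^b+\frac6{\Delta N^{3/2}}\right]. \tag{16}$$

**Proof.** *Step 1: the resolvents exist.* Condition (i) gives $0<\Delta\le1-\cos\gamma\le1/\kappa$, so $\kappa rL\le1/32$. If $p\in x+rMx$ and $p'\in x'+rMx'$, then (6) gives
$$\|x-x'\|\le\kappa\|p-p'\|+\kappa rL\|x-x'\|.$$
Hence $(I+rM)^{-1}$ is single-valued and $2\kappa$-Lipschitz. So (14) is well defined, and $v_n\in Ax_n$.

For every $p$, the map $x\mapsto(I+rM)^{-1}(p-rFx)$ is a contraction. Therefore $I+rA$ is onto. By Lemma 1(iii), $x^*$ exists, and $v^*\in Ax^*$.

*Step 2: a family of auxiliary recursions.* For $s\in[0,t]$, let $K_s$ be convolution with the Taylor coefficients of $(1-s\zeta)^b$. It is bounded and invertible on $\ell^2$. It is also causal: $(K_sy)_n$ is $y_n$ plus a combination of earlier terms.

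Given any sequence $f$ vanishing for $n<0$, we seek points $(x_n,v_n)\in\operatorname{gph}A$, $n\geq 0$, whose scaled sequences (7) satisfy

$$(K_sy)_n+rw_n=f_n+r(e_n-t^{-1}e_{n-1}),\qquad n\in\mathbb Z. \tag{17}$$

For $n\ge0$, this prescribes $x_n+r(v_n-Fx_n)$ in terms of $f_n$ and earlier terms. By Step 1, there is exactly one solution, and its terms up to index $n$ depend only on $f_0,\dots,f_n$.

*Step 3: an a priori estimate.* Suppose that $f$ and $y$ belong to $\ell^2$. Then so does $e$, and so does $w$ by (17). Let $g$ denote the right side of (17).

For $|\zeta|=1$ we have $t-s\le|1-s\zeta|\le2$, and hence
$$|1-\zeta/t|=|1-t\zeta|/t\le4|1-s\zeta|\le8|1-s\zeta|^b.$$
By Lemma 2,

$$\|g\|_{1-b}\le\|f\|_{1-b}+8r\|e\|_{1+b}\le\|f\|_{1-b}+8rL\|y\|_{1+b}. \tag{18}$$

Put $h=K_s^{-1}g$ and $\xi=y-h$, so that $K_s\xi=-rw$. Write
$$X=\|\xi\|_{1+b}=r\|w\|_{1-b},\qquad Y=\|h\|_{1+b}=\|g\|_{1-b},\qquad\vartheta=\cos(\pi b/2).$$
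Since $|\arg(1-s\zeta)|\le\pi/2$, we have $\operatorname{Re}(1-s\zeta)^b\ge\vartheta|1-s\zeta|^b$. Thus
$$-r\langle y,w\rangle_1=\langle\xi,K_s\xi\rangle_1+\langle h,K_s\xi\rangle_1\ge\vartheta X^2-XY.$$
In both cases of condition (i), Lemma 2 gives
$$-r\langle y,w\rangle_1\le(\vartheta-\Delta)X(X+Y).$$
Comparing the two bounds, we get $\Delta X\le(1+\vartheta-\Delta)Y$, and so $X+Y\le2Y/\Delta$.

Now use (18), $\|y\|_{1+b}\le X+Y$ and $16rL/\Delta\le\frac12$. They give $X+Y\le\frac4\Delta\|f\|_{1-b}$. Since $1-t\le|1-s\zeta|\le2$, we conclude that

$$\max\{\|y\|_0,\ r\|w\|_0\}\le G\|f\|_0,\qquad G=\frac{4\sqrt2}{\Delta(1-t)}. \tag{19}$$

The constant $G$ does not depend on $s$.

*Step 4: removing the assumption $y\in\ell^2$.* Call $s\in[0,t]$ *stable* if $f\in\ell^2$ always implies $y\in\ell^2$ in (17). For $s=0$, inequality (6) gives
$$\|y_n\|\le\kappa\|y_n+rw_n\|\le\kappa\|f_n\|+\tfrac1{32}\|y_n\|+\tfrac1{16}\|y_{n-1}\|,$$
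so $0$ is stable.

Let $s$ be stable, and let $\Pi_k$ set all terms of index greater than $k$ to zero. Applying (19) to the input $\Pi_kf$ and using causality, we find that
$$\|\Pi_ky\|_0\le G\|\Pi_kf\|_0$$
for every input $f$, square-summable or not.

Let $s'\in[0,t]$ satisfy $\|K_s-K_{s'}\|\le1/(2G)$ in the operator norm of $\ell^2$. The solution $y$ for the parameter $s'$ and an input $f\in\ell^2$ is also the solution for $s$ and the input $f+(K_s-K_{s'})y$. Therefore
$$\|\Pi_ky\|_0\le G\|f\|_0+\tfrac12\|\Pi_ky\|_0\qquad\text{for all }k,$$
and $s'$ is stable. The map $s\mapsto K_s$ is uniformly continuous on $[0,t]$. Finitely many such steps show that $t$ is stable.

*Step 5: conclusion.* The iterates (14) and the pair $(x^*,v^*)$ satisfy
$$x_n-\sum_{j=1}^nc_jx_{n-j}+rv_n=\alpha_nu+r(Fx_n-Fx_{n-1}),$$
$$x^*-\sum_{j=1}^nc_jx^*+rv^*=\alpha_nx^*+\alpha(u-x^*).$$
Subtract these and multiply by $t^{-n}$. Since $1-\sum_jc_jt^{-j}\zeta^j=(1-t\zeta)^b$, we obtain (17) with $s=t$ and
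$$f_0=(1-\alpha)(u-x^*)-r(Fu-Fx^*),\qquad f_n=t^{-n}(\alpha_n-\alpha)(u-x^*)\quad(n\ge1).$$
By (13), $\|f\|_0\le\frac{33}{32}(1-t)^{-1/2}\|u-x^*\|$. Step 4 and (19) now give (15).

If $0\in Az$, apply (6) to $(x^*,v^*)$ and $(z,0)$ with $\lambda=r/\alpha$. This gives $\|u-x^*\|\le\kappa R$, and hence $\|v^*\|\le\alpha\kappa R/r$. For the stated choice of $t$, we have
$$t\ge\tfrac12,\qquad t^N\le N^{-3},\qquad(1-t)^{-3/2}\le N^{3/2},\qquad\alpha\le(6\ln N/N)^b.$$
Thus (16) follows from (15). $\square$

The exponent must deteriorate as $\kappa$ grows, whatever deterministic method is used.

**Theorem 2.** *Let $H$ be infinite-dimensional, and fix $\kappa\ge1$, $L,R>0$, $0<r\le1/(2L)$ and $N\ge1$. Consider a deterministic method that makes $N$ calls and then outputs a point $\bar x$. Each call returns $Ax$, $J_rx$ or $\eta(x,y)$ at arbitrary, adaptively chosen points.*

*Then there are a kernel satisfying (1) with $\tau/\delta=\kappa$ and an affine, $L$-Lipschitz, $\eta$-monotone mapping $A:H\to H$, having a zero of norm $R$, for which*
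$$\|A\bar x\|\ge\frac{LR}{100}\,N^{-b_1}.$$

**Proof.** By scaling, assume $L=1$. Take $m_1,\dots,m_k$ and $\mu_1,\dots,\mu_k$ from Lemma 3 with $n=N$. Regard $E=\mathbb C^k$ as a real Hilbert space, and put
$$B=\operatorname{diag}(m_i),\qquad z=R(\sqrt{\mu_i})_{i\le k},\qquad V_j=\{h(B)Bz:h\in\mathcal R_j\}.$$
Then $\|B\|\le1$ and
$$\langle Bx,x\rangle\ge-\cos\gamma\sum_i|m_i||x_i|^2\ge-\cos\gamma\|Bx\|\|x\|.$$
The subspaces $V_j$ increase and contain $Bz$. Both $B$ and $(I+rB)^{-1}$ map $V_j$ into $V_{j+1}$.

For a linear isometry $U:E\to H$, define $Ax=UB(U^*x-z)$. This mapping is $1$-Lipschitz, satisfies (5), and vanishes at $Uz$. Its resolvent is
$$J_rx=x-UU^*x+U(I+rB)^{-1}(U^*x+rBz).$$
Equip it with the kernel of Lemma 1(iv).

We construct $U$ while the method runs, starting with any isometry on $V_0$. Suppose $U$ is fixed on $V_j$ and the method names the points of call $j+1$. Extend $U$ isometrically to $V_{j+1}$ so that $U(V_{j+1}\ominus V_j)$ is orthogonal to all points named so far. After the output is named, extend $U$ from $V_N$ to $E$ in the same way.

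A point $x$ named in call $j+1$ is then orthogonal to $U(E\ominus V_j)$. So $U^*x$ lies in $V_j$ and is determined by $U|_{V_j}$. Consequently, $Ax$, $J_rx$ and the requested kernel value are determined by $U|_{V_{j+1}}$. Every call can therefore be answered consistently with the final $U$.

Finally, $U^*\bar x=h(B)Bz$ for some $h\in\mathcal R_N$. Hence
$$\|A\bar x\|^2=R^2\sum_i\mu_i|m_i(1-m_ih(m_i))|^2,$$
and Lemma 3 completes the proof. $\square$

We turn to strong convergence to an exact solution. Theorem 1 computes points of the path $\lambda\mapsto J_\lambda u$, but for every $\kappa>1$ this path can fail to converge (Example 2). We therefore correct the anchor.

Call a closed ball $\mathbb B(u,R)$ *admissible* if there are $(x_i,v_i)\in\operatorname{gph}A$ with
$$v_i\to0,\qquad\limsup_i\|x_i-u\|\le R.$$
A ball containing a solution is admissible. If the resolvents are everywhere defined, a ball containing the domain of $A$ is also admissible, as one sees from $J_\lambda u$ with $\lambda\to\infty$.

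**Theorem 3.** *Let Assumption 1 and conditions (i)–(ii) of Theorem 1 hold with $\kappa<\sqrt2$. Let $\mathbb B(u,R)$ be admissible, with $R>0$. Choose $\kappa'\in(\kappa,\sqrt2)$ and put*
$$\theta=\frac{2-\kappa'^2}3,\qquad q=\sqrt{1-\theta^2},\qquad R_j=q^jR.$$
*Start with anchors $u_j=u$ for all $j\ge0$, and with all indices unmarked. At stage $m=1,2,\dots$, run through $j=0,\dots,m-1$. For each $j$ that is unmarked when it is reached, do the following:*

(a) *Compute $p$ with $\|p-J_{2mr}u_j\|\le(\kappa'-\kappa)R_m$.*

(b) *If $\|p-u_j\|>R_{j+1}$, mark $j$, unmark every $i>j$, and set*
$$u_i=u_j+\theta R_j\frac{p-u_j}{\|p-u_j\|}\qquad\text{for all }i>j.$$

*Let $z_m$ be the value of $u_m$ at the end of stage $m$. Then each stage requires finitely many steps of (14), and $\{z_m\}$ converges strongly to a solution of (2). In particular, (2) has a solution.*

**Proof.** For (a), run (14) with anchor $u_j$ and with $t\in[\frac12,1)$ chosen so that $\alpha=1/(2m)$. By (6),
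$$\|x_n-J_{2mr}u_j\|\le\kappa\|x_n+2mr\,v_n-u_j\|.$$
The right side is computable and tends to zero by (15). This gives a finite stopping rule.

We claim that if $\mathbb B(u_j,R_j)$ is admissible when a correction (b) is made at index $j$, then the new ball $\mathbb B(u_{j+1},R_{j+1})$ is admissible. Translate so that $u_j=0$, put $\lambda=2mr$, and take a sequence $(x_i,v_i)$ that witnesses admissibility. Since $x_i=J_\lambda(x_i+\lambda v_i)$,
$$\|x_i-p\|\le\kappa\|x_i\|+(\kappa'-\kappa)R_j+o(1).$$
The function $a\mapsto(\kappa a+(\kappa'-\kappa)R_j)^2-a^2$ increases on $[0,\infty)$. Hence
$$\limsup_i\big(\|x_i-p\|^2-\|x_i\|^2\big)\le(\kappa'^2-1)R_j^2=(1-3\theta)R_j^2.$$
Using $\|p\|>qR_j$, we obtain
$$\liminf_i\Big\langle x_i,\frac p{\|p\|}\Big\rangle\ge\frac{\|p\|^2-(1-3\theta)R_j^2}{2\|p\|}\ge\frac{3\theta-\theta^2}{2q}R_j\ge\theta R_j.$$
It follows that $\limsup_i\|x_i-u_{j+1}\|^2\le(1-\theta^2)R_j^2=R_{j+1}^2$, which proves the claim.

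At all times, $\|u_{j+1}-u_j\|\le\theta R_j$, and $u_{j+1}=u_j$ if $j$ is unmarked. Between corrections at smaller indices, at most one correction occurs at index $j$. By induction, each index has finitely many corrections. So each $u_j$ eventually takes a constant value $\bar u_j$.

We next show by induction that $\mathbb B(\bar u_j,R_j)$ is admissible. This holds for $j=0$. After the last correction at an index below $j$, or from the start if there is none, $j$ is unmarked and $u_j=\bar u_j$. There are two cases.

**Case 1.** A later correction occurs at $j$. It fixes $\bar u_{j+1}$, and the claim applies.

**Case 2.** No later correction occurs at $j$. Then $\bar u_{j+1}=\bar u_j$, and the tests in (b) give
$$\limsup_m\|J_{2mr}\bar u_j-\bar u_j\|\le R_{j+1}.$$
The residuals $(\bar u_j-J_{2mr}\bar u_j)/(2mr)$ tend to zero. Thus $\mathbb B(\bar u_{j+1},R_{j+1})$ is again admissible.

The sequence $\{\bar u_j\}$ is Cauchy. Let $z$ be its limit. By admissibility, $(z,0)$ lies in the closure of $\operatorname{gph}A$. This graph is closed, since $v\in Ax$ is equivalent to $x=J_r(x+rv)$. Hence $0\in Az$.

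For each $j$ and all large $m$, both $z_m$ and $z$ lie within $\theta R_j/(1-q)$ of $\bar u_j$. Therefore $z_m\to z$. $\square$

**Remark 1.** The function $a\mapsto-\ln\cos\sqrt a$ is convex on $[0,\pi^2/4)$ and vanishes at $0$. Hence $\cos^2(\gamma/\sqrt2)\ge\cos\gamma$, which gives $b_0\ge b_1/\sqrt2$. It follows that
$$\kappa\le\frac1{b_1}\le\frac1{b_0}\le\frac{\pi\kappa}{\sqrt2}.$$
By Theorems 1 and 2, the deterministic worst-case cost of a residual $\varepsilon$ in infinite dimension is therefore $\varepsilon^{-\Theta(\kappa)}$ as $\varepsilon\to0$. For affine problems it is $\varepsilon^{-1/b_1+o(1)}$. Both $b_0$ and $b_1$ tend to the classical exponent $1$ as $\kappa\to1$.

**Remark 2.** Suppose $H$ is finite-dimensional, $A$ is $\eta$-monotone for a continuous kernel, and (2) is solvable. Then the path $J_\lambda u$ converges as $\lambda\to\infty$ for every $\kappa$, so no anchor correction is needed. Indeed, the path is bounded by (6), and its cluster points are solutions. For two cluster points $a,a'$, $\eta$-monotonicity and continuity give
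$$\langle u-a,\eta(a,a')\rangle\ge0,\qquad\langle a'-u,\eta(a,a')\rangle\ge0.$$
Adding these and using (1) gives $a=a'$.

### 3.1. Numerical Example

Table 1 evaluates the two exponents. The examples that follow are computed in closed form.

**Table 1.** Residual exponents, rounded to three decimals.

| $\kappa=\tau/\delta$ | $b_0$ (nonlinear guarantee) | $b_1$ (upper limit, sharp for affine problems) |
|---|---|---|
| $1$ | 1.000 | 1.000 |
| $1.1$ | 0.553 | 0.726 |
| $\sqrt2$ | 0.364 | 0.500 |
| $2$ | 0.239 | 0.333 |
| $10$ | 0.045 | 0.064 |

**Example 1.** Let $\gamma<\pi/2$ and $H=\mathbb C\cong\mathbb R^2$. Define
$$Ax=e^{i(\pi-\gamma)}x,\qquad\eta(x,y)=e^{i(\pi/2-\gamma)}(x-y).$$
Then (1) holds with $\tau=1$ and $\delta=\sin\gamma$, and $A$ is $\eta$-monotone. For $r<2\cos\gamma$, the resolvent multiplies distances by $(1-2r\cos\gamma+r^2)^{-1/2}>1$. So if $\alpha_n\in(0,1)$ and $\alpha_n\to0$, iteration (4) is unbounded for all but at most one starting point. Iteration (14), with $F=0$, $M=A$ and the same $r$, satisfies (16).

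The trifunction $\mathfrak B(y,x;z)=\langle Az,y-x\rangle$ satisfies Assumption 1 of [1], with $\psi=0$ and relaxation term $-\cos\gamma\|x-y\|^2$. Thus the firm nonexpansiveness stated in Lemma 3 of [1] does not follow from that assumption alone.

The Hilbert direct sum $\tilde A$ of the operators $2^{-k}A$, $k\ge0$, is Lipschitz, satisfies (5), and has $0$ as its only zero. There is no finite $\rho$ with $\langle\tilde Ax,x\rangle\ge-\rho\|\tilde Ax\|^2$ for all $x$. So $\tilde A$ satisfies neither cohypomonotonicity nor a weak Minty condition.

**Example 2.** Let $\gamma<\pi/2$ and $H=\mathbb R^2$. Define
$$A(x_1,x_2)=(\phi(x_2),x_2),\qquad\phi(a)=\frac{\cos\gamma}{\sqrt2}\,a\sin\ln|a|,\qquad\phi(0)=0.$$
Since $\phi$ is Lipschitz with constant $\cos\gamma$, inequality (5) holds. The solutions form the horizontal axis. The first coordinate of $J_\lambda(0,1)$ is
$$\frac{\cos\gamma}{\sqrt2}\,\frac{\lambda}{1+\lambda}\,\sin\ln(1+\lambda),$$
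which has no limit as $\lambda\to\infty$. For $\gamma>\pi/4$, the method of Theorem 3 nevertheless converges.

### 3.2. Application: Variational-like Inequalities and Fixed Points

**Mixed variational-like inequalities.** Let $\eta$ be a kernel with $\eta(x,y)=-\eta(y,x)$, let $F$ be Lipschitz and $\eta$-monotone, and let $\varphi$ be proper. On the domain of $\varphi$, put
$$Mx=\{v:\varphi(y)-\varphi(x)\ge\langle v,\eta(y,x)\rangle\ \ \forall y\in H\}.$$
Adding the inequalities for two points shows that $M$ is $\eta$-monotone. Suppose (3) is solvable and the $\eta$-proximal mapping $(I+rM)^{-1}$ is everywhere defined. Then (14) produces $x_N$ with
$$\langle Fx_N,\eta(y,x_N)\rangle+\varphi(y)-\varphi(x_N)\ge-\tau\|v_N\|\,\|y-x_N\|,\qquad\forall y\in H,$$
where $\|v_N\|$ obeys (16).

**Trifunction problems.** For a trifunction $\mathfrak B$ and a bifunction $\psi$ on a set $D$, as in [1], put
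$$Ax=\{v:\mathfrak B(y,x;x)+\psi(y,x)-\psi(x,x)\ge\langle v,y-x\rangle\ \ \forall y\in D\},\qquad x\in D.$$
The zeros of $A$ are the solutions of the generalized variational-like inequality, and the $J_r$ are its usual resolvents. By Lemma 1(ii), Theorem 1 applies with $F=0$ as soon as these resolvents are everywhere defined, single-valued, and Lipschitz uniformly in $r$. Firm nonexpansiveness is not needed.

**Fixed points.** Let $S:H\to H$ be Lipschitz and suppose that
$$\|x-y\|\le\kappa\|x-y+\lambda((I-S)x-(I-S)y)\|,\qquad\forall x,y\in H,\ \lambda>0.$$
For $\kappa=1$ this defines a pseudo-contraction. For any finite $\kappa$, iteration (14) with $M=0$ and $F=I-S$ uses only values of $S$. If $S$ has a fixed point, (16) bounds $\|x_N-Sx_N\|$.

## 4. Conclusions

For a solvable $\eta$-monotone inclusion with a Lipschitz forward part and an available resolvent, the two inequalities (1) suffice for a dimension-free polynomial residual rate. The kernel may be non-affine, discontinuous and unknown. The exponent obtained is within a factor $\sqrt2$ of the best possible for deterministic methods, and its limiting value is sharp for affine problems.

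Three questions are not settled here. We have not determined the exact nonlinear exponent within $[b_0,b_1]$. Our strong convergence theorem in general Hilbert spaces requires $\tau/\delta<\sqrt2$, and we do not claim that this threshold is optimal. Finally, the results concern a single inclusion and do not cover split or common-solution systems.
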